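\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.95cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\setlist{topsep=4pt,itemsep=2pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Depth of Counting Cycles in\\ Graph Neural Networks with Markings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many layers a Graph Neural Network with markings needs to count induced cycles. Such a network is run once for every set of at most $k$ marked nodes, and the results are then combined. Papp and Wattenhofer counted induced $\ell$-cycles with $\ell$ layers, and left open whether it is enough for the network to reach all nodes of the cycle. We show that it is not: on graphs of diameter $2$, even detecting an induced $\ell$-cycle takes $(\frac12-o(1))\log_2\ell$ layers, however large $k$ is. This is tight up to a constant factor, since we also count these cycles exactly with $(1+\varepsilon)\ell$ marks and $O(\varepsilon^{-1}\log\ell)$ layers beyond the diameter. If nodes are removed instead of marked, the same task takes $\Omega(\sqrt{\ell})$ layers.
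\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) are a standard tool for learning on molecules and networks, and much of their theory concerns the substructures they can recognize. Message passing alone is bounded by the Weisfeiler-Leman test ($1$-WL) \cite{gin,morris}, which misses even triangles. A popular remedy is to run the GNN on many perturbed copies of the input. Papp and Wattenhofer \cite{PW} introduced a particularly simple version, $M_k$, in which each run attaches the same mark to at most $k$ nodes.

Marks work well for cliques, which $M_k$ counts in three layers once $k$ is large enough. Cycles are harder, because the marked nodes can check that they induce a $2$-regular graph, but this graph may have several components. The method of \cite[Lemma F.1]{PW} therefore sends a message around the cycle, and uses $\ell$ layers for an induced $\ell$-cycle even if the graph has diameter $2$. The authors leave open whether one can do with just enough layers to reach the nodes of the cycle \cite[Appendix F.3]{PW}.

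There are good reasons to hope so. A GNN can use further marks to break the symmetry of the cycle. It also sees the exact multiplicity of every outcome over all runs, so it may be able to infer a count that no single run certifies. How far, then, can the depth be reduced? We prove the following (see also Table~\ref{tab:sum}).

\begin{itemize}
\item The open question has a negative answer. For every $d\ge2$ and $\ell\ge(2d+3)(4^d+2)$, we construct two graphs of diameter $2$, only one of which has an induced $\ell$-cycle, that $d$ layers cannot distinguish with \emph{any} number of marks.
\item The resulting $\Omega(\log\ell)$ bound has the right order. With $(1+\varepsilon)\ell$ marks, induced $\ell$-cycles can be counted in $O(\varepsilon^{-1}\log\ell)$ layers beyond the diameter. On graphs of small diameter this is an exponential improvement in depth, and the number of marks is nearly optimal.
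\item GNNs with node removals need $\Omega(\sqrt{\ell})$ layers on graphs of diameter $2$, with any number of removals. The advantage of markings over removals, shown in \cite{PW} for one pair of graphs at depth $2$, is thus an exponential gap in depth on a natural task.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Model & Selected nodes per run & Layers & Source\\
\midrule
markings & $\ell-1$ & $\ell$ suffice & \cite[Lemma F.1]{PW}\\
markings & $(1+\varepsilon)\ell$ & $O(\varepsilon^{-1}\log\ell)$ suffice & Theorem~\ref{th:upper}\\
markings & any number & $(\frac12-o(1))\log_2\ell$ are needed & Theorem~\ref{th:mark}\\
removals & any number & $(\frac12-o(1))\sqrt{\ell}$ are needed & Theorem~\ref{th:remove}\\
\bottomrule
\end{tabular}
\caption{Counting induced $\ell$-cycles in graphs of diameter at most $2$.}
\label{tab:sum}
\end{table}

\section{Related Work}

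Perturbation by node removal appears in \cite{drop,cotta,esan}, and markings were proposed in \cite{PW} as a stronger alternative. The lower bounds for markings in \cite{PW} restrict the number of marks. For example, two $\ell$-cycles and one $2\ell$-cycle, each with an added universal node, are indistinguishable in two layers when $2k<\ell$. With $\ell$ marks, however, two layers separate this pair, since one can mark an entire short cycle.

Later work on counting mostly gives different labels to different selected nodes \cite{osan,rnp,i2}. With $\ell$ different labels, the nodes of a cycle can verify their adjacencies in one round, so our depth question does not arise. This line of work does bound the number of marks. The model $M_k$ is at most as expressive as $(k+1)$-WL \cite{osan}, and counting an induced pattern on $\ell$ nodes requires $(\ell-1)$-WL \cite{motif}. Hence at least $\ell-2$ marks are needed at any depth. We are not aware of an earlier depth bound for cycle counting that allows arbitrarily many marks.

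Other depth bounds come from distributed computing. Loukas \cite{loukas} proves trade-offs between depth and width for cycle detection, whereas our networks have unlimited width. In local certification, cutting and rejoining cycles at equally labeled places gives logarithmic lower bounds \cite{lcp}, and spreading a counter along a path trades label size for rounds \cite{opr}. We use both ideas, but neither is enough here. Our lower bound must match all runs with their multiplicities. Our upper bound has only one bit per node to both select a cycle and store the counter.

Parity gadgets in isomorphism testing go back to Cai, F\"urer and Immerman \cite{cfi}, and were recently applied to GNNs with random colors \cite{nerem}. The closest precedent for our gadget is due to Ivanov \cite{ivanov}, who constructs graphs with many common vertex-deleted subgraphs. He uses a selector that permits only even permutations of its ports, so that a tie between two ports hides an odd permutation. We follow the same principle, force a tie in every run, and let the parity decide whether a long induced cycle exists.

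\section{GNNs with markings}

\subsection{Graphs and colors}

All graphs are finite, simple and undirected, and have no input features. Given a set $S$ of marked nodes, $1$-WL starts from $\chi_0(v)=1$ for $v\in S$ and $\chi_0(v)=0$ otherwise, and computes
\[
\chi_{t+1}(v)=\big(\chi_t(v),\ \{\!\{\chi_t(w)\mid w\in \mathrm N(v)\}\!\}\big).
\]
We regard these nested multisets as the colors themselves. Colors can then be compared across graphs and runs, and $\chi_t(v)$ determines all earlier colors of $v$.

\subsection{Markings and node removals}

Fix a number of layers $d\ge2$. The \emph{marking profile} of a node $u$ is the multiset of colors $\chi_d(u)$ over all sets $S$ of at most $k$ nodes within distance $d$ of $u$. Each set $S$ is a \emph{run}. The profile describes the power of $M_k$ exactly.

\begin{lemma}[{\cite[Theorem 5.3 and Appendix B.3]{PW}}]
The final embedding of $u$ in an $M_k$ GNN with $d$ layers is a function of its marking profile. For every bound on the degrees, there is such a GNN for which this function is injective.
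\end{lemma}

The \emph{removal profile} is defined in the same way, except that run $S$ contributes the color of $u$ in the unmarked graph $G-S$, or a special symbol if $u\in S$. It determines the embedding of $u$ in any GNN with at most $k$ node removals.

We write $c_\ell(G,u)$ for the number of induced $\ell$-cycles of $G$ that contain $u$. A model \emph{counts} induced $\ell$-cycles on a class of pairs $(G,u)$ if, within this class, the profile of $u$ determines $c_\ell(G,u)$.

\section{The limits of shallow GNNs}\label{sec:lower}

Both lower bounds come from one construction. We outline it here and give the full proofs in Appendix~\ref{app:lower}. Appendix~\ref{app:global} shows that they also hold for graph classification.

\subsection{When markings fail}

\begin{theorem}\label{th:mark}
Let $d\ge2$ and $\ell\ge(2d+3)(4^d+2)$. There are graphs $G,G'$ of diameter $2$ with a common node $u$ such that
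\begin{itemize}
\item $u$ lies on an induced $\ell$-cycle of $G$, while $G'$ has no induced $\ell$-cycle;
\item for every $k$, the marking profiles of $u$ after $d$ layers are equal in $G$ and $G'$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Take $m=4^d+2$ paths on $2d$ nodes, called strands, and add gadgets that connect their ends according to any permutation of a prescribed parity. A long induced cycle has to commit to one permutation, and it can pass through all strands only if that permutation is an $m$-cycle. Thus such a cycle exists for exactly one of the two parities.

In any run, two strands that avoid $u$ carry the same pattern of marks. Crossing them in the middle reverses the parity, and changes no color for $d$ rounds. The choice of the two strands depends only on the marks on the strands, which lets us turn this operation into a bijection between the runs of $G$ and $G'$.
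\end{proof}

The bijection preserves the number of marks. It therefore does not help to tell the GNN the size of each run, or to mark the nodes independently at random.

\subsection{When node removals fail}

\begin{theorem}\label{th:remove}
For removal profiles, the conclusion of Theorem~\ref{th:mark} holds for all $d\ge2$ and $\ell\ge(2d+3)^2$.
\end{theorem}

\begin{proof}[Proof sketch]
Two strands can now be crossed if both are intact, or if their first removed nodes are at the same position. There are only $2d+1$ such cases, so $m=2d+3$ strands suffice.
\end{proof}

The graphs in both theorems are dense and have more than $m!$ nodes. The bounds are in terms of the cycle length, and we make no claim about sparse graphs.

\section{Counting cycles in logarithmic depth}\label{sec:upper}

We now show that Theorem~\ref{th:mark} gives the correct order of growth. The full proof is in Appendix~\ref{app:upper}.

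\begin{theorem}\label{th:upper}
Let $L\ge4$ be an integer, let $\Lambda=(L+16)(\lceil\log_2\ell\rceil+2)$, and suppose that $\ell\ge\Lambda$. If
\[
k=\ell+\lfloor \ell/(2L)\rfloor\qquad\text{and}\qquad d\ge R+16\Lambda+5,
\]
then $M_k$ with $d$ layers counts induced $\ell$-cycles on the pairs $(G,u)$ in which every node is within distance $R$ of $u$.
\end{theorem}

\begin{proof}[Proof sketch]
We mark the cycle except at a sparse set of sites, whose spacing encodes a counter. If messages can cross the gaps, then each marked node learns a unique name from $O(\log\ell)$ nearby sites.

There are two obstacles. First, an unrelated node may join two different gaps and misdirect the messages. We take a maximal matching of such pairs of gaps, and for each pair we fill both gaps and mark the joining node. The sites stay visible, now as branching points. Second, the GNN cannot check that the nodes in the remaining gaps are pairwise non-adjacent. We remove this condition by inclusion-exclusion. The correction terms fill further gaps, but only with nodes that have a chord, so these sites stay visible as well.

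This writes $2c_\ell(G,u)$ as a weighted sum over runs. The unique names allow $u$ to determine the weight of each run.
\end{proof}

\begin{corollary}
On graphs of diameter at most $2$, the smallest depth at which some $M_k$ counts induced $\ell$-cycles is $\Theta(\log\ell)$. For every fixed $\varepsilon>0$, this order is attained with $k\le(1+\varepsilon)\ell$. With node removals, depth $\Omega(\sqrt\ell)$ is necessary.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:mark} and~\ref{th:remove} with Theorem~\ref{th:upper} for $R=2$ and $L=\max\{4,\lceil1/(2\varepsilon)\rceil\}$.
\end{proof}

A universal node lies on no induced cycle of length at least $4$. The upper bound therefore extends to all graphs if the GNN is given a virtual node adjacent to every other node.

We have not optimized the constants in Theorem~\ref{th:upper}. We also leave open whether $\ell+O(1)$ marks suffice at logarithmic depth, and whether Theorem~\ref{th:remove} has a matching upper bound.

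\appendix

\section{Proofs of Theorems~\ref{th:mark} and~\ref{th:remove}: the switchboard construction}\label{app:lower}

Let $m=4^d+2$ for markings and $m=2d+3$ for removals. In both cases $m\ge7$ and $\ell\ge(2d+3)m$. We write $[m]=\{1,\dots,m\}$.

\subsection{The graphs}

For signs $\sigma,\rho\in\{+1,-1\}$, the graph $G^{\sigma,\rho}$ has the following parts.
\begin{itemize}
\item For each $i\in[m]$ there is a \emph{strand}, which is a path $s_{i,1},\dots,s_{i,2d}$.
\item For each $i\in[m]$ there is a \emph{return path} $P_i$ from $p_i$ to $q_i$. The path $P_1$ has $1+\ell-(2d+3)m$ nodes. Each other return path is a single node $p_i=q_i$.
\item The \emph{left switchboard} has a node $x_{\alpha,i}$ for each permutation $\alpha$ of $[m]$ with sign $\sigma$ and each $i\in[m]$. This node is adjacent to $q_i$, to $s_{\alpha(i),1}$, and to all $x_{\alpha',i'}$ with $\alpha'\ne\alpha$.
\item The \emph{right switchboard} has a node $y_{\beta,i}$ for each permutation $\beta$ with sign $\rho$ and each $i\in[m]$. This node is adjacent to $p_i$, to $s_{\beta(i),2d}$, and to all $y_{\beta',i'}$ with $\beta'\ne\beta$.
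\item One universal node is adjacent to all other nodes, so the diameter is $2$.
\end{itemize}
A \emph{setting} of a switchboard is the set of its $m$ nodes that belong to one permutation. Each switchboard is a complete multipartite graph whose parts are its settings. The strands and return paths have $\ell-2m$ nodes in total.

\begin{lemma}\label{lem:cycle}
The graph $G^{\sigma,\rho}$ has an induced $\ell$-cycle if and only if $\sigma\rho=(-1)^{m-1}$. Every such cycle contains $p_1$.
\end{lemma}

\begin{proof}
An induced $\ell$-cycle avoids the universal node. Suppose that it has at least four nodes in one switchboard, not all in the same setting. These nodes span a complete bipartite subgraph with two nonempty sides, which contains $K_{1,3}$ or $C_4$. Neither is a subgraph of an $\ell$-cycle. Hence the cycle has at most $m$ nodes in each switchboard, with equality only if they form a setting.

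To reach length $\ell$, it must therefore consist of all strands, all return paths, one left setting $\alpha$ and one right setting $\beta$. For any $\alpha$ and $\beta$, these nodes induce a $2$-regular graph made up of the routes
\[
P_i\ \to\ x_{\alpha,i}\ \to\ \text{strand }\alpha(i)\ \to\ y_{\beta,\,\beta^{-1}\alpha(i)}\ \to\ P_{\beta^{-1}\alpha(i)} .
\]
This graph is a single cycle exactly when $\beta^{-1}\alpha$ is an $m$-cycle. The product $\beta^{-1}\alpha$ ranges over all permutations of sign $\sigma\rho$, and an $m$-cycle has sign $(-1)^{m-1}$.
\end{proof}

\subsection{Pairing the runs}

\begin{lemma}\label{lem:pair}
Fix a node $v$ outside the left switchboard. For every node set $S$ of $G^{\sigma,\rho}$, there is a bijection $\varphi_S$ from the nodes of $G^{\sigma,\rho}$ to those of $G^{-\sigma,\rho}$ such that
\begin{enumerate}[label=(\roman*)]
\item $\varphi_S(v)=v$;
\item each node that is present in run $S$ has the same color $\chi_d$ as its image has in run $\varphi_S(S)$;
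\item the map $S\mapsto\varphi_S(S)$ is a bijection between the node sets of the two graphs.
\end{enumerate}
\end{lemma}

\begin{proof}
For markings, let the \emph{type} of strand $i$ be the set $\{c\mid s_{i,c}\in S\}$. For removals, let it be the minimum of this set, or $\infty$ if the set is empty. In both cases there are $m-2$ possible types, and at least $m-1$ strands avoid $v$. Among these strands, let $i<j$ be the lexicographically first pair of equal type.

For removals with a finite type $c_0$, set $c=\min\{c_0,2d-1\}$. In all other cases set $c=d$. Let $\widetilde G$ arise from $G^{\sigma,\rho}$ by replacing the edges
\[
s_{i,c}s_{i,c+1},\ \ s_{j,c}s_{j,c+1}\qquad\text{with}\qquad s_{i,c}s_{j,c+1},\ \ s_{j,c}s_{i,c+1}.
\]
We claim that this changes no color $\chi_d$ in run $S$. For removals with a finite type, all four edges have a removed endpoint, so the remaining graph does not change at all.

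In the other cases, both strands are present and have the same initial colors. In run $S$ on $G^{\sigma,\rho}$ we then have
\[
\chi_t(s_{i,b})=\chi_t(s_{j,b})\qquad\text{whenever } t+1\le b\le 2d-t .
\]
This follows by induction on $t$, since an inner node of a strand is adjacent only to its two strand neighbors and to the universal node (if present). In particular, for every $t\le d-1$, the two strands have equal colors at position $d$ and at position $d+1$. Passing to $\widetilde G$ thus only replaces neighbors by neighbors of the same color. A second induction on $t$ shows that every node keeps its colors $\chi_0,\dots,\chi_d$, which proves the claim.

Let $\tau$ be the transposition of $i$ and $j$. Define $\varphi_S$ to send each $x_{\alpha,a}$ to $x_{\tau\alpha,a}$, to exchange $s_{i,b}$ and $s_{j,b}$ for all $b\le c$, and to fix all other nodes. This is an isomorphism from $\widetilde G$ to $G^{-\sigma,\rho}$: it sends the edge $x_{\alpha,a}s_{\alpha(a),1}$ to $x_{\tau\alpha,a}s_{\tau\alpha(a),1}$, and it undoes the crossing. This gives (i) and (ii).

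For (iii), let $T$ be the part of $S$ that lies on the strands. The map $\varphi_S$ depends only on $T$. It also maps $T$ to itself, because $T$ contains the same positions $b\le c$ on strands $i$ and $j$. For each fixed $T$, we therefore obtain a bijection between the node sets of the two graphs whose strand part is $T$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:mark} and~\ref{th:remove}]
Let $\rho=(-1)^{m-1}$, $G=G^{+1,\rho}$, $G'=G^{-1,\rho}$ and $u=p_1$. Lemma~\ref{lem:cycle} gives the statement about cycles. Since $d\ge2$, every set of at most $k$ nodes is a run. Lemma~\ref{lem:pair} with $v=u$ pairs the runs of $G$ and $G'$, and preserves both their size and the outcome at $u$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We first write the number of cycles as a weighted sum over runs (Lemma~\ref{lem:sum}). We then show that the relevant nodes get unique colors in every contributing run (Lemma~\ref{lem:names}), and deduce that the color of $u$ determines the weight of a run (Lemma~\ref{lem:weight}).

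\subsection{Segments and sites}

We divide the cyclic positions $0,\dots,\ell-1$ into intervals called \emph{segments}, each followed by a single position called a \emph{site}. A segment with \emph{letter} $a\in\{0,1,2,3\}$ has $L+5a$ positions. Let $h=\lceil\log_2\ell\rceil$. \emph{Block} number $b$ consists of $h+2$ segments together with their sites. Their letters are $2$, then $3$, and then the $h$ binary digits of $b$. A block has at most $\Lambda$ positions.

Starting at position $0$, lay out blocks $0,1,2,\dots$ for as long as they fit. At least one fits, and fewer than $\Lambda$ positions remain. Use these up by lengthening the segment with letter $3$ in block $0$. Every block now has fewer than $2\Lambda$ positions. The set $\Gamma$ of sites satisfies $0\notin\Gamma$ and $|\Gamma|\le\ell/(L+1)$. The positions $g-1$ and $g+1$ are the two \emph{ends at} the site $g$.

A \emph{skeleton} is an injective map $f$ from the positions outside $\Gamma$ to the nodes of $G$ such that $f(0)=u$, and such that $f(a)$ and $f(b)$ are adjacent exactly when $a$ and $b$ are consecutive in a segment. We use the words segment and end also for the images under $f$.

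For a pair $e$ of end positions, let $W_e$ be the set of nodes outside the image of $f$ whose neighbors in this image are exactly the two nodes of $f(e)$. These sets are pairwise disjoint. For a site $g$, we abbreviate $W_{\{g-1,g+1\}}$ to $W_g$.

An induced $\ell$-cycle through $u$, together with a direction, is the same as a skeleton together with pairwise non-adjacent nodes $w_g\in W_g$ for $g\in\Gamma$. If $I(f)$ denotes the number of such choices for $f$, then
\begin{equation}\label{eq:skeleton}
2c_\ell(G,u)=\sum_f I(f).
\end{equation}

\subsection{A weighted sum over runs}

Fix a skeleton $f$. A \emph{shortcut} is a pair $e$ of end positions at two different sites with $W_e\neq\emptyset$. Go through the shortcuts in lexicographic order, and keep each one that shares no site with a shortcut kept before. Let $\mathcal E$ be the set of kept shortcuts, and let $D$ be the set of their sites. Then $|\mathcal E|\le|\Gamma|/2$, and no shortcut joins two sites outside $D$.

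A \emph{configuration} consists of
\begin{itemize}
\item a skeleton $f$ and a set $J\subseteq\Gamma\setminus D$,
\item a node $z_e\in W_e$ for each $e\in\mathcal E$, and
\item a node $w_g\in W_g$ for each $g\in D\cup J$, such that the isolated nodes of the graph induced by these $w_g$ are exactly those with $g\in D$.
\end{itemize}
The sites outside $D\cup J$ are \emph{open}. For an open site $g$, let $W_g^*$ consist of the nodes of $W_g$ that are adjacent to no $w_{g'}$ with $g'\in D\cup J$. Let $\kappa$ be the number of components of the graph induced by $\{w_g\mid g\in J\}$. The \emph{weight} of the configuration is
\[
(-1)^{\kappa}\ \frac{\prod_{g\text{ open}}|W_g^*|}{\prod_{e\in\mathcal E}|W_e|}.
\]
Its \emph{track} $A$ consists of the image of $f$ and the nodes $w_g$. Its \emph{run} is $S=A\cup\{z_e\mid e\in\mathcal E\}$. Since $L\ge4$, we have
\begin{equation}\label{eq:budget}
|S|\le\ell+\lfloor|\Gamma|/2\rfloor\le k\qquad\text{and}\qquad 2|A|\ge\tfrac85\ell>k .
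\end{equation}
For any node set $S$, let $\omega(G,u,S)$ be the total weight of the configurations whose run is $S$.

\begin{lemma}\label{lem:sum}
We have $2c_\ell(G,u)=\sum_{|S|\le k}\omega(G,u,S)$.
\end{lemma}

\begin{proof}
By \eqref{eq:skeleton} and \eqref{eq:budget}, it suffices to show that the configurations with skeleton $f$ have total weight $I(f)$. Summing over the nodes $z_e$ cancels the denominator. We expand the numerator as a sum over choices $w_g\in W_g^*$ for the open sites. The total weight becomes a sum of terms $(-1)^\kappa$ over pairs $(w,J)$, where $w\in\prod_{g\in\Gamma}W_g$.

Fix $w$, and let $H$ be the graph on $\Gamma$ in which $g$ and $g'$ are adjacent when $w_g$ and $w_{g'}$ are. The pair $(w,J)$ occurs exactly when all sites of $D$ are isolated in $H$, and $J$ is a union of components of $H$ that each have at least two sites. If some site of $D$ is not isolated, then $H$ has an edge and $w$ contributes $0$. Otherwise, let $r$ be the number of components with at least two sites. Then $w$ contributes $\sum_{\kappa}\binom r\kappa(-1)^\kappa$, which is $1$ for $r=0$ and $0$ for $r>0$. So $w$ contributes $1$ if $H$ has no edges, and $0$ otherwise.
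\end{proof}

\subsection{Unique colors on the track}

Let $t=16\Lambda+3$, so that $d\ge R+t+2$.

\begin{lemma}\label{lem:names}
Consider a configuration of nonzero weight, with track $A$ and run $S$. Then $A$ is determined by $G$ and $S$. Moreover, in run $S$, no node of $A$ shares its color $\chi_t$ with another node of $G$.
\end{lemma}

\begin{proof}
Call a marked node \emph{plain} if it has exactly two marked neighbors. All inner nodes of segments are plain. At a site $g$, there are three cases.
\begin{itemize}
\item If $g$ is open, then both ends have exactly one marked neighbor.
\item If $g\in J$, then both ends are plain, and $w_g$ has at least three marked neighbors.
\item If $g\in D$, then one end is adjacent to a node $z_e$ and has three marked neighbors. The other end is plain, and $w_g$ may or may not be plain.
\end{itemize}

\emph{Recognizing the track.} Every node of $A$ has a plain neighbor, because segments have at least four nodes and every $w_g$ is adjacent to a plain end. A node $z_e$ has no plain neighbor. Indeed, its two ends have three marked neighbors, and any other marked neighbor of $z_e$ is adjacent to two ends as well as to $z_e$. Thus $A$ is the set of marked nodes with a plain neighbor, which proves the first claim. It also follows that $\chi_2(v)$ determines whether $v\in A$, and that $\chi_3(v)$ determines the number $\deg_A(v)$ of neighbors of $v$ in $A$.

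\emph{Following the track.} Let $Q$ be the cycle on $A$ that follows the order of the positions and skips the open sites. We claim the following for every $i\ge3$:
\begin{quote}
$(*)$\quad If two nodes of $A$ have the same color $\chi_{i+2}$, then their pairs of $Q$-neighbors have the same multiset of colors $\chi_i$.
\end{quote}
An edge of $G[A]$ that is not in $Q$ joins two nodes $w_g$, both with $\deg_A\ge3$. An edge of $G[A]$ that is in $Q$ has an endpoint in a segment, and this endpoint has $\deg_A\le2$. So the colors $\chi_3$ tell the two kinds of edges apart. This accounts for both $Q$-neighbors of a node $v\in A$, unless $\deg_A(v)=1$.

The nodes of $A$ with $\deg_A=1$ are exactly the ends at open sites. Let $v$ be an end at the open site $g$, and let $\bar v$ be the other end at $g$. Consider an unmarked neighbor $z$ of $v$ that has exactly two neighbors in $A$, both with $\deg_A=1$. Such a node exists, because the weight is nonzero and any node of $W_g^*$ qualifies. For every such $z$, the two neighbors are $v$ and $\bar v$, since no shortcut joins two open sites. The color $\chi_{i+1}(z)$ determines whether $z$ qualifies, and if so, it determines the multiset $\{\!\{\chi_i(v),\chi_i(\bar v)\}\!\}$. Hence $\chi_{i+2}(v)$ determines $\chi_i(\bar v)$, and $(*)$ follows.

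\emph{Reading the counter.} By the three cases above, the non-plain nodes at each site form a nonempty interval of $Q$. The maximal intervals of plain nodes on $Q$ therefore correspond to the segments, and a segment with $s$ nodes gives an interval with between $s-2$ and $s+2$ nodes. Segments with different letters differ in length by at least $5$, so the length of the interval determines the letter.

Suppose that $v\in A$ and $\chi_t(v')=\chi_t(v)$. Then $v'\in A$. Let $v=v_0,v_1,\dots,v_{8\Lambda}$ be the walk around $Q$ in the direction of increasing positions. There is a walk $v'=v'_0,v'_1,\dots,v'_{8\Lambda}$ around $Q$, in one fixed direction, with
\[
\chi_{t-2j}(v_j)=\chi_{t-2j}(v'_j)\qquad\text{for } 0\le j\le8\Lambda .
\]
Indeed, $(*)$ provides $v'_1$. In each later step, we apply $(*)$ to $v_j$ and $v_j'$, and cancel the equal colors of their predecessors. In particular, the two walks meet plain nodes at the same steps.

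Each block has fewer than $2\Lambda$ nodes on $Q$, so the first walk passes through three whole blocks in a row (possibly wrapping around $Q$). It thus contains all plain intervals of the middle block, together with the non-plain nodes that bound them. At the same steps, the second walk reads the same letters: $2$, then $3$, and then $h$ digits. In the backward direction, the letter $2$ is always followed by a digit $0$ or $1$, so the second walk also runs forward. The digits show that both walks are in the same block. They therefore coincide at these steps, and hence $v=v'$.
\end{proof}

\subsection{The color of $u$ determines the weight}

The color of $u$ reveals which colors occur in the graph, but not directly how often they occur. The next proof uses the bound on the number of marks to rule out repetitions of the track.

\begin{lemma}\label{lem:weight}
Let $(G,u)$ and $(G',u')$ satisfy the distance condition of Theorem~\ref{th:upper}. Let $S$ and $S'$ be runs in these graphs with at most $k$ marks each. If $\chi_d(u)=\chi_d(u')$ in these runs, then $\omega(G,u,S)=\omega(G',u',S')$.
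\end{lemma}

\begin{proof}
A path of length $j\le R$ from $u$ can be matched step by step with a walk from $u'$ whose last node has the same color $\chi_{d-j}$, and conversely. Since $d-R\ge t+2$, the same set of colors $\chi_{t+2}$ occurs in $G$ and $G'$.

If neither run belongs to a configuration of nonzero weight, then both sides are $0$. By symmetry, we may assume that $S$ does. Let $A$ be its track. For $v\in A$, let $A_v$ be the set of nodes of $G'$ whose color $\chi_t$ equals $\chi_t(v)$. These sets are nonempty and consist of marked nodes, and they are disjoint by Lemma~\ref{lem:names}. Each node of $A_v$ even has the same color $\chi_{t+2}$ as $v$, since its color occurs in $G$, where only $v$ can have it.

Let $v$ and $\bar v$ be consecutive on the cycle $Q$ from the previous proof, and let $N\ge1$ be the number of walks of length $1$ or $2$ from $v$ to $\bar v$ in $G$. By the equality of the colors $\chi_{t+2}$, each node of $A_v$ starts exactly $N$ such walks that end in $A_{\bar v}$, and vice versa. Double counting gives $|A_v|=|A_{\bar v}|$, so all sets $A_v$ have the same size. Since $|S'|\le k<2|A|$ by \eqref{eq:budget}, this size is $1$. Write $A_v=\{\psi(v)\}$ and $A'=\psi(A)$, and note that $\psi(u)=u'$.

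The color $\chi_{t+1}$ of a node of $G$ determines whether it is marked, whether it lies in $A$, and which neighbors it has in $A$. The same rule applies in $G'$, with $A'$ in place of $A$. This has three consequences.
\begin{enumerate}[label=(\alph*)]
\item The map $\psi$ is an isomorphism from $G[A]$ to $G'[A']$.
\item For nonempty $B\subseteq A$, the number of marked nodes outside $A$ whose neighborhood in $A$ is $B$ equals the corresponding number for $\psi(B)$ in $G'$. The same holds for unmarked nodes. Indeed, both numbers can be read from $\chi_{t+2}(v)$ for any $v\in B$.
\item Every marked node of $G'$ has a neighbor in $A'$, because every marked node of $G$ has a neighbor in $A$.
\end{enumerate}

Now take any configuration of nonzero weight with run $S$. Its track is $A$ by Lemma~\ref{lem:names}. By (a), the map $\psi\circ f$ is a skeleton in $G'$. By (a) and (b), all sizes $|W_e|$ are the same for the two skeletons, so they have the same $\mathcal E$ and $D$. Keep $J$, and replace each $w_g$ by $\psi(w_g)$. By (b) and (c), the set $S'\setminus A'$ consists of exactly one node of $W_e$ for each $e\in\mathcal E$. This gives a configuration in $G'$ with track $A'$ and run $S'$. It has the same weight, since (a) preserves $\kappa$ and (b) preserves the sizes $|W_g^*|$.

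The same construction applies from $G'$ to $G$, where it uses $\psi^{-1}$. The two constructions are inverse to each other, so they match the configurations of nonzero weight for $S$ with those for $S'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Since $d\ge R$, every set of at most $k$ nodes is a run. By Lemma~\ref{lem:weight}, there is one function $F$ on colors with $\omega(G,u,S)=F(\chi_d(u))$ for all pairs $(G,u)$ in the class and all their runs. By Lemma~\ref{lem:sum}, the sum of $F/2$ over the marking profile of $u$ equals $c_\ell(G,u)$.
\end{proof}

\section{Adjustments for graph classification}\label{app:global}

On graphs of diameter at most $R$, Theorem~\ref{th:upper} applies to every node, and the total number of induced $\ell$-cycles is $\frac1\ell\sum_u c_\ell(G,u)$.

For the lower bounds, let $G=G^{+1,\rho}$ and $G'=G^{-1,\rho}$ be as in Appendix~\ref{app:lower}. A GNN may pool over the nodes first or over the runs first. In the first case, Lemma~\ref{lem:pair} already shows that paired runs have the same multiset of node colors.

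In the second case, we need a bijection between the nodes of $G$ and $G'$ that preserves profiles. Outside the left switchboard, the identity works by Lemma~\ref{lem:pair}. For a node $v$ of the left switchboard, consider $G''=G^{+1,-\rho}$. Reversing all strands and return paths exchanges the roles of the two switchboards, so Lemma~\ref{lem:pair} also shows that $v$ has the same profile in $G$ and $G''$. Now exchange strands $1$ and $2$, and replace each permutation $\pi$ in both switchboards by $(1\,2)\pi$. This is an isomorphism from $G''$ to $G'$ that maps the left switchboard onto the left switchboard, and it supplies the rest of the bijection. Hence $G$ and $G'$ receive the same graph embedding under either order of pooling, for markings as well as for node removals.

\end{document}
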